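# Isoperimetry of the High-Dimensional Rank Simplex: Privacy and Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private election must sometimes announce the wrong result. This paper asks how small the error rate can be for uniformly distributed profiles when both the rule and the mechanism may be chosen freely. The answer is governed by the isoperimetric problem for the probability simplex in total variation distance. We solve this problem exactly when the number $K$ of ballot types is sufficiently large and the volume is not exponentially close, in $K$, to $0$ or $1$: a half-space $v_1+\dots+v_k\le c$ is optimal. Under the same restrictions, as the number $N$ of voters grows, a quota rule has the least leading-order error among all anonymous yes/no rules with a given acceptance probability. For neutral ranking rules with a large number $M$ of candidates, we determine the least asymptotic error rate within a factor $2+o(1)$. For fixed privacy parameters, its order is $\sqrt{M!\ln M!}/N$.

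## I. Introduction

Elections, polls and recommender systems compress many individual rankings into one published outcome. Even this outcome can expose a voter when the vote is close. Differential privacy [1], [2] limits the exposure by randomizing the outcome, at the price of occasional errors.

Shang, Wang, Cuff and Kulkarni [3] measured this price geometrically. They added Gaussian noise to the histogram of rankings, took the profile to be uniform on a simplex, and applied Webb's bound on sections of the simplex [4]. For positional rules they obtained an error rate $O(M^2M!\sqrt{\ln N\ln(2/\delta)}/(\epsilon N))$. The best possible trade-off, over all rules and mechanisms, was left open. Later work has studied approximate Kemeny rankings [5] and the margins needed by particular rules [6]. Optimal mechanisms are known for a single count [7] and, asymptotically, for releasing a histogram [8].

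Optimizing over the rule is an isoperimetric problem. Such problems have exact solutions in several product spaces [9]–[11], [14], but a constraint on the sum of the coordinates makes them harder. The inequalities in [12] for sets of fixed size, and in [13] for the Euclidean simplex, hold up to constant factors. Mirzakhani and Vondrák [15] found optimal partitions of the simplex with prescribed boundary conditions. We know of no published exact solution with prescribed volume in the setting below.

Let $f_k$ be the $\mathrm{Beta}(k,K-k)$ density, let $\xi_k(\alpha)$ be its $\alpha$-quantile, and put
$$J(\alpha)=\min_{1\le k<K}f_k(\xi_k(\alpha)).\tag{1}$$
Our results hold for $K\ge K_0$ and $e^{-\chi K}<\alpha<1-e^{-\chi K}$, where $K_0$ and $\chi>0$ are absolute constants.

- In total variation distance, the least boundary measure of a subset of the simplex of volume $\alpha$ is exactly $J(\alpha)$ (Theorem 1).
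- Among anonymous yes/no rules with limiting acceptance probability $\alpha$ and all $(\epsilon,\delta)$-private mechanisms, the least error rate is $(\gamma J(\alpha)+o(1))/N$ as $N\to\infty$. The constant $\gamma=\gamma(\epsilon,\delta)$ is explicit, and $\gamma(\epsilon,0)=1/\sinh\epsilon$ (Theorem 2).
- For $K=M!$, no neutral ranking rule compares two candidates with smaller asymptotic error than pairwise majority. The least error for the whole ranking is between $1-o(1)$ and $2+o(1)$ times $\gamma\sqrt{2K\ln K}/N$, as $N\to\infty$ and then $M\to\infty$ (Theorem 3).

The proof begins with a standard compression, as in [11]. It then classifies the sets that are stable under small deformations. This strategy is familiar from differential geometry, where Viana used it for projective spaces [16], and summing second variations over an orthonormal family goes back at least to [17].

Section II gives the model and the basic algorithm. Section III solves the isoperimetric problem. Section IV derives the error rates, and Section V concludes.

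## II. Differential Privacy in Voting

### A. Definitions and Notations

Each of $N$ voters casts one of $K$ possible ballots. For rankings of $M$ candidates, $K=M!$. An anonymous rule is a function $g$ on the set of histograms
$$\mathcal V_N=\{q\in\mathbb Z_{\ge0}^K:\textstyle\sum_iq_i=N\}.$$
Let $\mu_N$ be the uniform distribution on $\mathcal V_N$. As $N\to\infty$, the law of $q/N$ tends to the uniform measure $\mu$ on the rank simplex $\mathcal V=\{v\ge0:\sum_iv_i=1\}$. Rules and mechanisms may depend on $N$ arbitrarily. A ranking rule is *neutral* if it commutes with relabelings of the candidates outside a set of profiles of vanishing probability. This exception allows for tie-breaking.

Two histograms are *neighbors* if one arises from the other by replacing one ballot. For $A\subset\mathcal V_N$, let $\partial A$ be the set of points outside $A$ with a neighbor in $A$. For $A\subset\mathcal V$, let $A_r$ be its closed $r$-neighborhood in the distance $\frac12\|v-v'\|_1$, and put
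$$\mu^+(A)=\liminf_{r\downarrow0}\frac{\mu(A_r)-\mu(A)}r.$$
Each $f_k$ is log-concave, so $J$ is concave. Also $J(1-\alpha)=J(\alpha)$.

### B. Privacy and Error Rate

**Definition 1.** Let $\epsilon>0$ and $0\le\delta<1$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-*private* if $\Pr[\mathcal M(q)\in E]\le e^\epsilon\Pr[\mathcal M(q')\in E]+\delta$ for all neighbors $q,q'$ and all events $E$. Its *error rate* for the rule $g$ is $P_e=\Pr[\mathcal M(q)\ne g(q)]$, where $q\sim\mu_N$.

*Remark:* In [3], neighbors differ by adding or removing a ballot. An $(\epsilon,\delta)$ guarantee in that sense gives a $(2\epsilon,(1+e^\epsilon)\delta)$ guarantee in ours.

### C. The Threshold Mechanism

Define
$$\tau(u)=e^{-\epsilon}(u-\delta)_+,\qquad u_0=\frac{1-\delta}{1+e^\epsilon},\qquad u_{l+1}=\tau(u_l),\qquad\gamma=2\sum_{l\ge0}u_l.\tag{2}$$
Let $D(q)$ be an integer statistic that changes by at most $1$ between neighbors. The *threshold mechanism* reports whether $D\ge1$, and lies with probability $u_l$ when $D\in\{-l,l+1\}$. It is $(\epsilon,\delta)$-private, because $1-u_0=e^\epsilon u_0+\delta$ and
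$$0\le u_l-u_{l+1}\le(e^\epsilon-1)u_{l+1}+\delta\le(e^\epsilon-1)(1-u_l)+\delta.$$
This mechanism is known; see [7], [18], [19].

## III. Isoperimetry of the Rank Simplex

Throughout, $K$ is large, $n=K-1$, and $C$ denotes absolute constants that may change from line to line. Let $\mathcal I(\alpha)$ be the standard normal density at its $\alpha$-quantile. For $\alpha\le\frac12$, it is comparable to $\alpha\sqrt{\ln(1/\alpha)}$. We use two published inequalities.

**(BL)** If a probability measure $e^{-U}d\mathrm{vol}$ on a sphere or an interval satisfies $\mathrm{Ric}+\mathrm{Hess}\,U\ge R>0$, then sets of measure $\alpha$ have boundary measure at least $\sqrt R\,\mathcal I(\alpha)$ [20].

**(MA)** If $\xi\sim\mathrm{Beta}(k,l)$, then $\mathbb Ee^{u(\xi-\mathbb E\xi)}\le e^{u^2/(8(k+l+1))}$ for all real $u$ [21].

### A. Geometric Perspective

Under $\mu$, the partial sums $v_1+\dots+v_j$, $1\le j\le n$, are the order statistics of $n$ independent uniform variables. Let $\mathcal D$ be the class of permutation-symmetric down-sets of $(0,1)^n$. We identify sets that agree almost everywhere, and write $t_{(1)}\le t_{(2)}\le\cdots$ for sorted coordinates.

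For $A\in\mathcal D$ and $x\in(0,1)^{n-1}$, define the *threshold*
$$\theta(x)=\sup\{y:(x,y)\in A\},\qquad\sup\emptyset=0.$$
It is symmetric and nonincreasing. Define $\theta(z,0)$ and $\theta(z,1)$ as monotone limits. Let $V(A)$ be the volume of $A$, and define its *perimeter* by
$$P(A)=n\,\mathrm{Leb}\{0<\theta<1\}=n\int\big(\mathbf 1_A(x,0+)-\mathbf 1_A(x,1-)\big)\,dx.\tag{3}$$
The *half-space* $\{t_{(k)}\le c\}$ has perimeter $f_k(c)$.

The following measures are all restricted to $\{0<\theta<1\}$. Let $\sigma$ be $n$ times Lebesgue measure in $x$. For $y\in[0,1]$, let $\sigma_y$ be $n(n-1)$ times Lebesgue measure in $z$ on the points $x=(z,y)$. Let $m,a,b$ be the images of $\sigma,\sigma_0,\sigma_1$ under $\theta$. We write $m(h)=\int h\,dm$, and similarly for other measures, so $m(1)=P$.

We will use two observations.

- Almost everywhere for $\sigma,\sigma_0,\sigma_1$, no coordinate equals $\theta$. Indeed, $x_l-\theta(x)$ is strictly increasing in $x_l$.
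- If $m$ has no mass on an open interval, the sections of $A$ at heights in that interval agree almost everywhere. We may then assume that moving a coordinate within the interval never affects membership in $A$. In particular, $m=0$ forces $V\in\{0,1\}$, and if $m$ is a single atom then $A$ is a half-space.

**Lemma 1.** *For every $B\subset\mathcal V_N$ there is $A\in\mathcal D$ with $V(A)=\mu_N(B)+o(1)$ and $P(A)\le N\mu_N(\partial B)+o(1)$, uniformly in $B$ as $N\to\infty$.*

*Proof.* Fix $i<j$. Partition $\mathcal V_N$ into lines on which only $q_i,q_j$ vary, and order each line by increasing $q_i$. Replace the part of $B$ on each line by an initial segment of the same size.

A line $\ell$ receives neighbors from itself, and from other lines whose length is equal, one smaller, or one larger. A set of $l\ge1$ points on such a line contributes, respectively, at least
$$\min(l+1,|\ell|),\qquad l,\qquad l+1,\qquad\min(l,|\ell|)$$
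points of $\ell$ to $B\cup\partial B$. Initial segments contribute initial segments of exactly these sizes. Hence the replacement does not increase $|\partial B|$. Each nontrivial replacement increases $\sum_{q\in B}\sum_l lq_l$. After finitely many, $B$ is a down-set in the coordinates $t_j=(q_1+\dots+q_j)/N$.

Lattice lines in direction $(1,\dots,1)$ run from the face $t_1=0$ to the face $t_n=1$, through successive neighbors. Therefore
$$|\partial B|\ge|B\cap\{t_1=0\}|-|B\cap\{t_n=1\}|.$$
Each face contains a fraction $n/(N+n)$ of the points. Let $A$ consist of those $t$ for which the sorted vector $\lfloor Nt\rfloor/N$ lies in $B$. Points with repeated coordinates form a vanishing fraction of the lattice and of each face, so (3) gives the claim. ∎

**Lemma 2.** *(a) If $e^{-K/100}\le\alpha\le1-e^{-K/100}$, then $J(\alpha)\le C\sqrt n\,\mathcal I(\alpha)$.*

*(b) Every $A\in\mathcal D$ satisfies $\int\sqrt{c(1-c)}\,dm(c)\ge\sqrt{n/2}\,\mathcal I(V)$.*

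*Proof.* (a) Assume $\alpha\le\frac12$, and take $k=\lfloor K/2\rfloor$ and $\xi=\xi_k(\alpha)$. By (MA),
$$0\le\tfrac12-\xi\le 1/K+\sqrt{\ln(1/\alpha)/(2K)}\le\tfrac1{10}.$$
Thus $(\ln f_k)'\le C\sqrt{K\ln(1/\alpha)}$ on $[\xi-K^{-1/2},\xi]$. Integrating $f_k$ over this interval gives $\alpha\ge f_k(\xi)/(C\sqrt{K\ln(1/\alpha)})$.

(b) The left side is the integral over $A$ of a fixed integrable function, so we may assume that $A$ is a union of grid cubes. The map $z\mapsto(|z_i|^2)_i$ sends the uniform measure on the unit sphere of $\mathbb C^K$ to $\mu$. The partial sum $t_j$ has spherical gradient of length $2\sqrt{t_j(1-t_j)}$. By the coarea formula, the preimage of $A$ has boundary measure $2\int\sqrt{c(1-c)}\,dm$. Apply (BL) with $R=2n$. ∎

### B. Variations of a Stable Set

**Definition 2.** A set $A\in\mathcal D$ is $\lambda$-*stable* if there is a finite $\kappa>0$ such that, for all $B\in\mathcal D$,
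$$P(B)-\lambda V(B)\ge P(A)-\lambda V(A)-\tfrac\kappa2\big(V(B)-V(A)\big)^2.\tag{4}$$

Fix such a set and put $W=\sigma_0-\sigma_1-\lambda\sigma$. We say that $x$ has *index* $j$ if it belongs to
$$E_j=\{x:x_{(j-1)}<\theta(x)<x_{(j)}\},\qquad x_{(0)}=0,\quad x_{(n)}=1.$$

The part of the boundary with index $j$ can be moved on its own. Let $\theta':E_j\to(0,1)$ be symmetric and nonincreasing. Extend it by $1$ on the down-set $\{\theta\ge x_{(j)}\}$ and by $0$ elsewhere. The extension is nonincreasing. Hence
$$B=\{t:t_{(j)}<\theta'(t\text{ with }t_{(j)}\text{ deleted})\}$$
belongs to $\mathcal D$. Let $\Delta$ be the truncation of $\theta'$ to $[x_{(j-1)},x_{(j)}]$, minus $\theta$. Integration in $t_{(j)}$ gives
$$V(B)-V(A)=\sigma(\mathbf 1_{E_j}\Delta),\qquad P(B)-P(A)=(\sigma_0-\sigma_1)(\mathbf 1_{E_j}\Delta).\tag{5}$$
The second formula uses (3). It requires $\mathbf 1_{E_j}\Delta$ to converge almost everywhere to its boundary values as a coordinate tends to $0$ or $1$. This holds for each move below.

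**Lemma 3.** *For bounded Borel $h\ge0$, all $j,l$, and $y\in(0,1)$,*
$$W\big(\mathbf 1_{E_j}h(\theta)\big)=0,\qquad W\big(\mathbf 1_{E_j}h(\theta)\mathbf 1_{\{x_{(l)}\le y\}}\big)\ge0.$$

*Proof.* It suffices to treat $h\in C_c^1(0,1)$. Let $\psi$ be $1$, $-1$ or $\mathbf 1_{\{x_{(l)}\le y\}}$. For small $u>0$, the function $\theta'=\theta+uh(\theta)\psi$ is nonincreasing. As $u\downarrow0$, the ratio $\Delta/u$ converges boundedly to $h(\theta)\psi$ on $E_j$. Now (4) and (5) give $W(\mathbf 1_{E_j}h(\theta)\psi)\ge0$. ∎

Let $L_y(x)$ count the coordinates of $x$ that are at most $y$, and put $\Gamma_h(y)=W(h(\theta)L_y)$. Lemma 3 gives
$$a-b=\lambda m,\qquad W\big(h(\theta)L_\theta\big)=0,\qquad\Gamma_h\ge0\ \text{ for }h\ge0.\tag{6}$$
Also $\Gamma_h(0+)=a(h)$ and $\Gamma_h(1-)=b(h)$. With the convention $h(0)=h(1)=0$, the function $\Gamma_h$ is Lipschitz, and
$$\Gamma_h'(y)=\int h(\theta(z,y))\,dW_2(z),\tag{7}$$
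where
$$W_2=n(n-1)\big[(n-2)\,\mathrm{Leb}_{n-3}\otimes(\delta_0-\delta_1)-\lambda\,\mathrm{Leb}_{n-2}\big]$$
and $\delta_0,\delta_1$ are point masses.

The next lemma shows that the second variation has a nonnegative kernel. No regularity of $A$ is assumed.

**Lemma 4.** *For almost every $y$,*
$$\sigma_y(1)=\mathrm{const}+\lambda\,m((y,1)).\tag{8}$$
*There is a symmetric kernel $0\le s\le2\kappa$ whose form $S(h,\tilde h)=\iint h(c)\tilde h(c')s(c,c')\,dm\,dm$ satisfies*
$$\frac{2S(h,\tilde h)}{m(h)m(\tilde h)}\ge\frac{S(h,h)}{m(h)^2}+\frac{S(\tilde h,\tilde h)}{m(\tilde h)^2}\tag{9}$$
*whenever $m(h),m(\tilde h)>0$. Moreover, $b=\beta m$ for a function $\beta\ge0$, and $\Gamma_h=\int h(c)\Gamma_c\,dm(c)$, where for $m$-almost every $c$*
$$\Gamma_c\ge0,\quad\Gamma_c(c)=0,\quad\Gamma_c''=s(c,\cdot)\,m,\quad\Gamma_c(0+)=\beta(c)+\lambda,\quad\Gamma_c(1-)=\beta(c).\tag{10}$$

*Proof.* **Step 1: the second variation.** Let $h,\tilde h$ be Lipschitz and vanish at $0$ and $1$. Apply $y\mapsto y+uh(y)$ to every coordinate of $A$. The image has volume $\int_A\prod_l(1+uh'(t_l))\,dt$ and perimeter $\sigma(\prod_l(1+uh'(x_l)))$.

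At $u=0$, the derivative of $V$ is $m(h)$. By (4), the derivative of $P-\lambda V$ vanishes, which gives (8). Its second derivative is $-S(h,h)$, where for now we define the symmetric form
$$S(h,\tilde h)=\lambda n(n-1)\int_Ah'(t_1)\tilde h'(t_2)\,dt-(n-1)(n-2)\,\sigma\big(h'(x_1)\tilde h'(x_2)\big).$$
Write $\mathbf 1_{\{0<\theta<1\}}$ as in (3) and integrate out the argument of $h'$. By (7),
$$S(h,\tilde h)=-\int_0^1\Gamma_h'\,\tilde h'\,dy.\tag{11}$$
By (4), the form $Q(h,\tilde h)=\kappa\,m(h)m(\tilde h)-S(h,\tilde h)$ is positive semidefinite.

**Step 2: a trace inequality.** Fix an open interval $I$ with closure in $(0,1)$. Let $\phi$ range over the tent functions on its dyadic subintervals, normalized by $\int\phi'^2=1$. If the tent has endpoints $y_0,y_1$ and midpoint $y$, then
$$S(\phi,\phi)=-W\Big(\frac{\phi(\theta)}{\phi(y)}\Big(L_y-\frac{L_{y_0}+L_{y_1}}2\Big)\Big).$$
Let $L^{[l]}$ be the piecewise linear interpolant of $y\mapsto L_y$ on the $l$th dyadic partition of $I$. The sum of $S(\phi,\phi)$ over the first $l$ levels telescopes to
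$$W\big(\mathbf 1_I(\theta)L^{[0]}_\theta\big)-W\big(\mathbf 1_I(\theta)L^{[l]}_\theta\big).$$
The first term is nonnegative by (6). Since no coordinate equals $\theta$, the second tends to $W(\mathbf 1_I(\theta)L_\theta)=0$. Hence
$$\sum_\phi Q(\phi,\phi)\le\kappa\sum_\phi m(\phi)^2.$$

**Step 3: the kernel.** Fix $\tilde h$ with $Q(\tilde h,\tilde h)\le1$. Put $H(y)=m((0,y])$ and $G=\kappa m(\tilde h)H-\Gamma'_{\tilde h}$. Then $m(h)=-\int h'H$ and $Q(h,\tilde h)=-\int h'G$. The functions $\phi'$ are the Haar functions of $I$, and $Q(\phi,\tilde h)^2\le Q(\phi,\phi)$. By Step 2 and Parseval's identity,
$$\mathrm{sd}_I(G)\le\sqrt\kappa\,\mathrm{sd}_I(H)\quad\text{for every }I,\tag{12}$$
where $\mathrm{sd}_I$ is the standard deviation under the uniform distribution on $I$.

In particular, the means of $G$ on the two halves of $I$ differ by at most $\sqrt\kappa\,m(I)$. Passing to difference quotients shows that the distribution $G'$ equals $w\,m$ for a bounded function $w$.

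Almost every $c$, with respect to $m$, is a Lebesgue point of $w$ and admits arbitrarily small $u$ with
$$m([c-2u,c+2u])\le4m([c-u,c+u]).$$
Indeed, failure of the latter property implies $m([c-u,c+u])=O(u^2)$, which holds only on an $m$-null set. For $I=(c-2u,c+2u)$ we then have $\mathrm{sd}_I(H)\ge m(I)/C$ and $\mathrm{sd}_I(G-w(c)H)=o(m(I))$. So (12) gives $|w(c)|\le\sqrt\kappa$.

Thus $|Q(h,\tilde h)|\le\sqrt\kappa\,m(|h|)$ whenever $Q(\tilde h,\tilde h)\le1$. It follows that $Q(h,h)\le\kappa m(|h|)^2$, and hence $|Q(h,\tilde h)|\le\kappa m(|h|)m(|\tilde h|)$ in general. Such a bilinear form on $L^1(m)$ has a kernel bounded by $\kappa$ in absolute value. Therefore $S$ has a kernel $s\in[0,2\kappa]$. Positivity of $Q$ at $h/m(h)-\tilde h/m(\tilde h)$ gives (9).

**Step 4: disintegration.** By (11), $\Gamma_h''=\big(\int h(c)s(c,\cdot)\,dm(c)\big)m$. This extends to bounded Borel $h$ by a monotone class argument. Disintegrate $W$ over $\theta$ with respect to $\nu=m+a+b$. By (6), for $\nu$-almost every $c$ the resulting function of $y$ is nonnegative and vanishes at $c$. Its second derivative is $\frac{dm}{d\nu}(c)s(c,\cdot)m$, and its limits at $0$ and $1$ are $da/d\nu$ and $db/d\nu$.

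Where $dm/d\nu=0$, this function is affine and nonnegative with an interior zero, so it vanishes. Hence $\nu\ll m$, and renormalizing gives (10). ∎

Since $\Gamma_c$ is convex with its minimum at $c$, integrating (10) gives
$$\begin{aligned}\int_{c'<c}c'\,s(c,c')\,dm(c')&\le\beta(c)+\lambda\le\int_{c'\le c}c'\,s(c,c')\,dm(c'),\\ \int_{c'>c}(1-c')\,s(c,c')\,dm(c')&\le\beta(c)\le\int_{c'\ge c}(1-c')\,s(c,c')\,dm(c').\end{aligned}\tag{13}$$

### C. The Two Extreme Thresholds

In this subsection we assume that
$$A\text{ is }\lambda\text{-stable},\qquad0\le\lambda\le n/10,\qquad0<P<n,\qquad m\text{ is not a single atom}.\tag{14}$$

**Lemma 5.** *The least and greatest points $c_0<c_1$ of the support of $m$ lie in $(0,1)$ and are atoms. The numbers $\beta_0=\beta(c_0)$ and $\beta_1=\beta(c_1)$ lie in $[n/2,2n]$, and $0\le\beta_0-\beta_1\le\lambda$. Also $\sigma_y(1)\le2nP$ for almost every $y$.*

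*Proof.* If $s=0$, then $a=b=0$ by (13). The two boundary sections in (3) then have measure $0$ or $1$, so $P\in\{0,n\}$. This is excluded. Hence $S(\tilde h,\tilde h)>0$ for $\tilde h=(1-c)\mathbf 1_{[u',1)}$ with some $u'>0$. For $h=\mathbf 1_{(0,u)}$ and $u<u'$, (9) and (13) give
$$\frac{S(\tilde h,\tilde h)}{2m(\tilde h)}\,m(h)\le S(h,\tilde h)\le b(h)\le a(h)\le2\kappa uP\,m(h).$$
So $m(h)=0$ for small $u$, and $c_0>0$.

Since $\theta$ avoids $(0,c_0)$, we have $\sigma_y(1)\to b(1)$ as $y\uparrow1$. Thus the constant in (8) is $b(1)$. Integrating (8) gives
$$(n-1)P=b(1)+\lambda\int c\,dm.$$
Therefore $n-1-\lambda\le b(1)/P\le n-1$ and $\sigma_y(1)\le2nP$.

Now take $h=c\,\mathbf 1_{I_-}$ and $\tilde h=(1-c)\mathbf 1_{I_+}$, where $I_-$ and $I_+$ are disjoint initial and final subintervals of $(0,1)$ of positive mass. Put $\beta_-=b(h)/m(h)$ and $\beta_+=b(\tilde h)/m(\tilde h)$. By (13),
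$$S(h,h)\ge a(h),\qquad S(\tilde h,\tilde h)\ge b(\tilde h),\qquad S(h,\tilde h)\le\min\{a(\tilde h),b(h)\}.$$
If $S(h,\tilde h)>0$, then (9) yields
$$\frac{\beta_-+\lambda}{\beta_++\lambda}+\frac{\beta_+}{\beta_-}\le2,$$
which is equivalent to $0\le\beta_--\beta_+\le\lambda$. If $S(h,\tilde h)=0$, then (9) gives $\beta_-=\beta_+=\lambda=0$, and the same conclusion holds.

Split $(0,1)$ into two intervals of positive mass, and let $I_-$ and $I_+$ vary within them. All the resulting averages $\beta_\pm$ lie in one interval of length $\lambda$. The number $b(1)/P$ is a weighted mean of these averages, because $1/c$ decreases and $1/(1-c)$ increases. Hence they all lie in $[n-1-2\lambda,\,n-1+\lambda]\subset[n/2,2n]$.

Finally, $\frac n2m(h)\le S(h,h)\le2\kappa m(h)^2$, so $m(h)\ge n/(4\kappa)$. Likewise $m(\tilde h)\ge n/(4\kappa)$. Shrinking the intervals shows that $c_1<1$ and that $c_0,c_1$ are atoms. Take $I_-=(0,c_0]$ and $I_+=[c_1,1)$ to finish. ∎

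Write
$$p_0=c_0,\qquad p_1=1-c_1,\qquad r=c_1-c_0,\qquad F_0=\{\theta=c_0\},\qquad F_1=\{\theta=c_1\}.$$
Let $X$ count the coordinates below $c_0$, and let $Y$ count those above $c_1$. We may assume that positions inside these two outer intervals do not affect membership in $A$. On symmetric functions that ignore those positions,
$$\sigma_0=\frac X{p_0}\sigma,\qquad\sigma_1=\frac Y{p_1}\sigma,\qquad W_2=\Big(\frac X{p_0}-\frac Y{p_1}-\lambda\Big)\rho,\tag{15}$$
where $\rho=n(n-1)\mathrm{Leb}_{n-2}$.

**Lemma 6.** *There are integers $i_0,i_1$ such that, up to null sets, $F_0=E_{i_0+1}$ and $F_1=E_{n-i_1}$. In particular, $X=i_0$ on $F_0$ and $Y=i_1$ on $F_1$.*

*Proof.* Let $j$ be the largest index with $\sigma(F_0\cap E_j)>0$. Since $a(\{c_0\})>0$, we have $j\ge2$. Suppose $F_0\ne E_j$ on a set of positive measure. Then there are $j'\le j$ and a nonnegative $h\in C_c^1(0,1)$ with $\sigma(\mathbf 1_{E_{j'}}h(\theta))>0$, where $h(c_0)=0$ if $j'=j$. We make two small moves.

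On $E_j$, take $\theta'=\theta-u\mathbf 1_{F_0}$. By (5), this changes $P-\lambda V$ by
$$-\int_{c_0-u}^{c_0}W\big(\mathbf 1_{F_0\cap E_j}\mathbf 1_{\{x_{(j-1)}\le y\}}\big)\,dy.$$
The $j-1$ coordinates below $c_0$ are uniformly distributed, except that under $\sigma_0$ one of them is $0$. Since $W(F_0\cap E_j)=0$, the integrand equals
$$\sigma_0(F_0\cap E_j)\,(y/c_0)^{j-2}(1-y/c_0)>0.$$
So this change is strictly negative.

On $E_{j'}$, take $\theta'=\theta+u'h(\theta)$, with $u'>0$ chosen so that the two volume changes cancel. Here
$$\Delta=u'h(\theta)-\int\mathbf 1_{\{\theta<y<\theta+u'h(\theta)\}}\mathbf 1_{\{x_{(j')}\le y\}}\,dy.$$
By Lemma 3, this move does not increase $P-\lambda V$.

The two moves together give a down-set, provided that no removed point $t^\circ$ lies below an added point $t$, apart from null sets. Suppose that one does. Raising $t^\circ_{(j)}$ to just above $c_0$ gives a point outside $A$. Lowering $t_{(j')}$ to just below its threshold gives a point of $A$. The first point still lies below the second:

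- If $j'=j$, the threshold of $t$ exceeds $c_0$.
- If $j'<j$, that threshold is at least $c_0$, and $t^\circ_{(j')}<c_0<t_{(j)}$.

This is impossible because $A$ is a down-set.

Both $V$ and $P$ are linear in the indicator function. The combined move therefore preserves volume and lowers perimeter, contradicting (4). The argument did not use the sign of $\lambda$. Applying it to the $(-\lambda)$-stable set $\{\mathbf 1-t:t\notin A\}$ proves the claim for $F_1$. ∎

**Lemma 7.** *For every $\omega>0$ there is $\zeta\in(0,\frac1{10}]$ such that (14) is impossible when $\lambda\le\zeta n$ and $\int c(1-c)\,dm\ge\omega P$.*

*Proof.* Stability will force $Y$ to be nearly constant on $F_0$ and $X$ to be nearly constant on $F_1$. The intersection of these two faces will then produce too much variance. In this proof, $C$ may depend on $\omega$ but not on $\zeta$ or $n$.

**Step 1: near equality in (13).** Put
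$$m_0=m(\{c_0\}),\quad m_1=m(\{c_1\}),\quad m_*=m((c_0,c_1)),\quad s_*=s(c_0,c_1),\quad d=\beta_0-\beta_1.$$
By (10), the following quantities are nonnegative:
$$\begin{aligned}e_0&=\beta_0-p_1m_1s_*=\Gamma_{c_0}(c_1)+p_1\Gamma_{c_0}'(c_1-),\\ e_1&=\beta_1+\lambda-p_0m_0s_*=\Gamma_{c_1}(c_0)+p_0|\Gamma_{c_1}'(c_0+)|.\end{aligned}$$
By (9) and (13),
$$2s_*\ge s(c_0,c_0)+s(c_1,c_1)\ge\frac{\beta_0+\lambda}{p_0m_0}+\frac{\beta_1}{p_1m_1}.$$
Thus $s_*>0$ and
$$\frac{\beta_0+\lambda}{\beta_1+\lambda-e_1}+\frac{\beta_1}{\beta_0-e_0}\le2.$$
Using $1/(u-u')\ge1/u+u'/u^2$ for $0\le u'<u$, we obtain
$$\frac{(\beta_0+\lambda)e_1}{(\beta_1+\lambda)^2}+\frac{\beta_1e_0}{\beta_0^2}\le\frac{d(\lambda-d)}{\beta_0(\beta_1+\lambda)}.$$
By Lemma 5, this gives
$$e_0+e_1\le C\zeta d\le C\zeta^2n.\tag{16}$$
For small $\zeta$, both $p_0m_0s_*$ and $p_1m_1s_*$ therefore lie in $[n/4,3n]$.

**Step 2: both atoms are large.** We have $s(c_0,c_0)\ge(\beta_0+\lambda)/(p_0m_0)\ge s_*$. Applying (9) to the indicators of $\{c_0\}$ and $(c_0,c_1)$ gives
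$$\tfrac12m_*s_*\le\int_{(c_0,c_1)}s(c_0,c)\,dm(c)\le\Gamma'_{c_0}(c_1-)\le e_0/p_1.$$
Hence $m_*\le C\zeta^2P\le\omega P/2$. On the other hand, $\omega P\le p_0m_0+p_1m_1+m_*$, and the first two terms on the right are comparable by Step 1. It follows that
$$p_0,\ p_1,\ \frac{m_0}P,\ \frac{m_1}P\ge\frac1C,\qquad m_0m_1s_*\ge\frac{nP}C.\tag{17}$$

**Step 3: small variances.** Use subscripts $0$ and $1$ for $\sigma$ conditioned on $F_0$ and $F_1$. By (15) and Lemma 6,
$$\frac{i_0}{p_0}=\beta_0+\lambda,\qquad\frac{i_1}{p_1}=\beta_1,\qquad\mathbb E_0Y=i_1+p_1d,\qquad\mathbb E_1X=i_0-p_0d.$$
Also, by (15),
$$\Gamma_{c_0}(c_1)=\mathbb E_0\big[(\beta_0-Y/p_1)(n-1-Y)\big]=\mathrm{Var}_0(Y)/p_1.$$
Convexity gives $\Gamma_{c_0}(c_1)\le r\,\Gamma'_{c_0}(c_1-)\le re_0/p_1$. The same argument applies to $\Gamma_{c_1}(c_0)=\mathrm{Var}_1(X)/p_0$. By (16),
$$\mathrm{Var}_0(Y)+\mathrm{Var}_1(X)\le C\zeta rd.\tag{18}$$

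**Step 4: the two faces meet.** The derivative of $m_0\Gamma_{c_0}$ jumps by $m_0m_1s_*$ at $c_1$. By (7), this jump equals $W_2(R)$, where
$$R(z)=\mathbf 1_{\{\theta(z,1)=c_0\}}-\lim_{y\uparrow c_1}\mathbf 1_{\{\theta(z,y)=c_0\}}.$$
We claim that $X(z)=i_0$ and $Y(z)=i_1$ for almost every $z$ with $R(z)\ne0$. For such $z$, we have $(z,y)\in F_0$ on an interval of values $y>c_0$. So $X(z)=i_0$ by Lemma 6.

If $R(z)=-1$, the function $\theta(z,\cdot)$ clearly jumps at $c_1$. If $R(z)=1$, let $\ell(z)$ be the distance from $c_0$ to the next coordinate of $z$ above it, capped at $r$. For $y<c_1$ we have $\theta(z,y)>c_0$, so by Lemma 6 the point $(z,y)$ almost never has index $i_0+1$. Consequently
$$\theta(z,c_1-)\ge c_0+\ell(z),$$
and again there is a jump.

By symmetry of $A$, we have $\theta(z,y)=c_1$ for every $y$ strictly between the two one-sided limits at this jump. These values include an interval below $c_1$. Hence $Y(z)=i_1$, proving the claim.

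Let $Z=\{R=1\}$. By (15), $W_2(R)=d\,\rho(R)\le d\,\rho(Z)$. So (17) gives $d>0$ and
$$\rho(Z)\ge\frac{nP}{Cd}.\tag{19}$$

**Step 5: the contradiction.** If $z\in Z$ and $y>c_1$, then $(z,y)\in F_0$ and $Y(z,y)=i_1+1$. Hence
$$\Pr\nolimits_0[Y=i_1+1]\ge\frac{p_1\rho(Z)}{(i_1+1)m_0}\ge\frac1{Cd}.$$
With (18), this gives $(p_1d-1)^2\le C\zeta d^2$. For small $\zeta$, we conclude that $\frac12\le d\le C$. Chebyshev's inequality on $F_1$ now gives
$$\sigma(F_1\cap\{X=i_0\})\le\frac{m_1\mathrm{Var}_1(X)}{(p_0d)^2}\le C\zeta rP.\tag{20}$$

If $z\in Z$ and $c_0<y<c_0+\ell(z)$, Step 4 shows that $(z,y)\in F_1\cap\{X=i_0\}$. Moreover, $y$ is the first coordinate of this point above $c_0$. Thus the left side of (20) is at least $\int_Z\ell\,d\rho$.

For $u\le r$, (15) and Lemma 5 give
$$\rho(Z\cap\{\ell<u\})\le\sigma_1(L_{c_0+u}-L_{c_0})\le\frac n{p_1}\int_{c_0}^{c_0+u}\sigma_y(1)\,dy\le Cn^2Pu.$$
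Take $u=r/(C'n)$ with $C'$ large. By (19), at least half of $Z$ has $\ell\ge u$. Hence $\int_Z\ell\,d\rho\ge rP/C$, which contradicts (20) for small $\zeta$. ∎

### D. The Isoperimetric Theorem

**Theorem 1.** *There are absolute constants $K_0$ and $\chi>0$ such that the following hold whenever $K\ge K_0$ and $e^{-\chi K}<\alpha<1-e^{-\chi K}$.*

*(a) Every $B\in\mathcal D$ of volume $\alpha$ satisfies $P(B)\ge J(\alpha)$.*

*(b) If $B_N\subset\mathcal V_N$ and $\mu_N(B_N)\to\alpha$, then $\liminf_N N\mu_N(\partial B_N)\ge J(\alpha)$.*

*(c) Every Borel set $B\subset\mathcal V$ with $\mu(B)=\alpha$ satisfies $\mu^+(B)\ge J(\alpha)$. Equality holds for $\{v_1+\dots+v_k\le\xi_k(\alpha)\}$, where $k$ attains the minimum in (1).*

*Proof.* (a) By symmetry, assume $\alpha\le\frac12$. Lemma 2 and the Cauchy–Schwarz inequality give an absolute $\omega>0$ with the following property: if $\min(V,1-V)\ge e^{-K/100}$ and $P\le J(V)$, then
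$$0<P\le C\sqrt n<n,\qquad\int c(1-c)\,dm\ge\omega P.\tag{21}$$
Take $\zeta$ from Lemma 7 and put $\Lambda=\zeta n$. By Lemma 2(a), we can choose $\chi<1/200$ so small that $J(\alpha)\le\Lambda\alpha/4$.

For $0<u\le\alpha/4$, let $\Psi(V)=\Lambda\sqrt{(V-\alpha)^2+u^2}$, and let $A$ minimize $P+\Psi(V)$ over $\mathcal D$. A minimizer exists. Indeed, $\mathcal D$ is compact in $L^1$, and $P$ is the supremum of the continuous functionals obtained from (3) by averaging sections near $0$ and $1$.

Since $\Psi''\le\Lambda/u$, the set $A$ is $\lambda$-stable with $\lambda=-\Psi'(V(A))$ and $|\lambda|\le\zeta n$. Comparison with half-spaces gives
$$P(A)\le J(V(A)),\qquad\Lambda|V(A)-\alpha|\le J(\alpha)+\Lambda u\le\Lambda\alpha/2.$$
So (21) holds for $A$. Apply Lemma 7 to $A$, or to $\{\mathbf 1-t:t\notin A\}$ if $\lambda<0$. It shows that $m$ is a single atom. Thus $A$ is a half-space, and $P(A)=J(V(A))$.

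Concavity gives $J(V)\ge J(\alpha)(1-|V-\alpha|/\alpha)$. Hence, for every $B$ of volume $\alpha$,
$$P(B)+\Lambda u\ge J(V(A))+\Lambda|V(A)-\alpha|\ge J(\alpha).$$
Let $u\downarrow0$.

(b) Combine (a), Lemma 1 and the continuity of $J$. The resulting bound is uniform for densities in a compact subinterval of the allowed range.

(c) We may assume that $\mu(B_r)\to\alpha$ as $r\downarrow0$, since otherwise $\mu^+(B)=\infty$. Fix small $0<u<r$. For $uN\le l\le rN$, consider
$$B^l=\{q:\mathrm{dist}(q/N,B)\le l/N\}.$$
These sets have densities in $[\alpha-o(1),\mu(B_r)+o(1)]$, and $\partial B^l\subset B^{l+1}\setminus B^l$. Sum the bound in (b), let $N\to\infty$, and then let $u\downarrow0$. This gives
$$\mu(B_r)-\alpha\ge r\min_{[\alpha,\mu(B_r)]}J,$$
which proves the inequality. Enlarging a half-space by $r$ raises its threshold by $r$, which proves the equality. ∎

*Remark:* The perimeter $P$ is the total influence in the sense of [22]. Part (a) says that, in the stated range, a threshold on one order statistic has the least total influence among symmetric monotone subsets of the solid cube of given volume.

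## IV. Optimal Error Rates

### A. Yes/No Decisions

**Theorem 2.** *Let $K$ and $\alpha$ be as in Theorem 1. Let $g_N:\mathcal V_N\to\{0,1\}$ satisfy $\mu_N(g_N=1)\to\alpha$. Then all $(\epsilon,\delta)$-private mechanisms satisfy*
$$\liminf_{N\to\infty}NP_e\ge\gamma J(\alpha).$$
*Equality holds for the quota rule $q_1+\dots+q_k\le\xi_k(\alpha)N$ with the threshold mechanism, where $k$ attains the minimum in (1).*

*Proof.* The idea is to find many disjoint paths on which the mechanism must change its answer. Pass to a subsequence on which $NP_e$ tends to its lower limit, which we may assume is finite. Let $p(q)=\Pr[\mathcal M(q)=1]$, and fix $0<\eta<\frac12$. The sets $T_0=\{p\le\eta\}$ and $T_1=\{p\ge1-\eta\}$ have limiting densities $1-\alpha$ and $\alpha$.

Suppose that a set $Z$ of density $O(1/N)$ meets every path from $T_1$ to $T_0$. The points reachable from $T_1\setminus Z$ without meeting $Z$ form a set of limiting density $\alpha$ whose boundary lies in $Z$. By Theorem 1(b), $N\mu_N(Z)\ge J(\alpha)-o(1)$. Menger's theorem therefore gives at least $(J(\alpha)-o(1))|\mathcal V_N|/N$ vertex-disjoint paths from $T_1$ to $T_0$.

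The error probability at $q$ is at least $w(q)=\min(p(q),1-p(q))$. Privacy gives $w(q')\ge\tau(w(q))$ for neighbors. Each path contains neighbors with $p(q)\le\frac12<p(q')$, and for these
$$1-w(q')\le e^\epsilon w(q)+\delta,\qquad1-w(q)\le e^\epsilon w(q')+\delta.$$
Hence $w(q)+w(q')\ge2u_0$.

The function $\Phi(u)=u+\tau(u)+\tau(\tau(u))+\cdots$ is convex and increasing, with $\Phi(0+)=0$. Follow the path in both directions from $q,q'$. The sum of $w$ along it is at least
$$\Phi(w(q))+\Phi(w(q'))-2\Phi(\eta)\ge\gamma-2\Phi(\eta).$$
Sum over the paths and let $\eta\downarrow0$.

For the quota rule, $\mu_N(q_1+\dots+q_k=l)=(f_k(l/N)+o(1))/N$ uniformly in $l$. Summing the lying probabilities in (2) gives equality. ∎

### B. Ranking Rules

**Theorem 3.** *Let $K=M!$ with $M$ sufficiently large. Below, $o_M(1)$ tends to zero as $M\to\infty$.*

*(a) For every neutral ranking rule, every $(\epsilon,\delta)$-private mechanism and every pair of candidates,*
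$$\liminf_{N\to\infty}N\Pr[\text{the pair is misordered}]\ge\gamma\,\frac K{2^K}\binom K{K/2}.$$
*The right side is the limit of $NP_e$ for the majority vote on that pair, released by the threshold mechanism.*

*(b) Every neutral ranking rule and every $(\epsilon,\delta)$-private mechanism satisfy*
$$\liminf_{N\to\infty}NP_e\ge\tfrac12\gamma KJ(1/K)\ge(1-o_M(1))\,\gamma\sqrt{2K\ln K}.$$

*(c) Some neutral ranking rule and some $(\epsilon,\delta)$-private mechanism satisfy*
$$\limsup_{N\to\infty}NP_e\le(2+o_M(1))\,\gamma\sqrt{2K\ln K}.$$

*Proof.* (a) By neutrality, Theorem 2 applies to the order of the pair with $\alpha=\frac12$. Majority is the quota rule with $k=K/2$, so it remains to show that this $k$ attains $J(\frac12)$.

By symmetry, take $k\le K/2$. The median of $f_k$ lies between its mode and its mean; see [23], the case $k=1$ being immediate. Therefore
$$f_k(\xi_k(\tfrac12))\ge f_k(k/K)=\frac{(K-1)!}{K^{K-2}}\cdot\frac{k^k}{k!}\cdot\frac{(K-k)^{K-k}}{(K-k)!}.$$
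The sequence $k^k/k!$ is log-convex, since its successive ratios $(1+1/k)^k$ increase. The right side is thus least at $k=K/2$. There the mean equals the median, and $f_{K/2}(\frac12)=K2^{-K}\binom K{K/2}$.

(b) A wrong ranking gives the wrong answer to exactly two of the $K$ questions "is the outcome $\pi$?". Each question has limiting acceptance probability $1/K$, so Theorem 2 gives the first inequality.

For the second, substitute $c=\sin^2\vartheta$ in $f_k(c)\,dc$. The negative logarithm of the density of $\vartheta$ has second derivative
$$\frac{2k-1}{\sin^2\vartheta}+\frac{2K-2k-1}{\cos^2\vartheta}\ge\big(\sqrt{2k-1}+\sqrt{2K-2k-1}\big)^2.$$
At $c=\xi_k(1/K)$, (BL) gives
$$2\sqrt{c(1-c)}\,f_k(c)\ge\big(\sqrt{2k-1}+\sqrt{2K-2k-1}\big)\,\mathcal I(1/K).$$
By (MA), $c=k/K+o_M(1)$ uniformly in $k$. Since $c^{-1/2}+(1-c)^{-1/2}\ge2\sqrt2$, we obtain $f_k(c)\ge(2-o_M(1))\sqrt K\,\mathcal I(1/K)$. Finally, $\mathcal I(1/K)\sim\sqrt{2\ln K}/K$.

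(c) Identify ballots with permutations. Choose a uniformly random set $U$ of ballots and put $U_\pi=\pi U$. For $\pi\ne\pi'$, the size of $U_\pi\triangle U_{\pi'}$ has mean $K/2$, and changing one membership in $U$ changes it by at most $2$. By the bounded differences inequality, we can fix $U$ so that all these sizes are within $K^{2/3}$ of $K/2$.

Let $g(q)$ maximize the score $q(U_\pi)=\sum_{i\in U_\pi}q_i$, with ties broken in a fixed order. This rule is neutral. For a small $\eta>0$, use the following mechanism.

1. Select a pair $\{\pi,\pi'\}$ with probability proportional to $\exp(\eta(q(U_\pi)+q(U_{\pi'}))/4)$. This is the exponential mechanism [24], and it is $(\eta,0)$-private.
2. Label the pair so that $\pi'$ wins ties. Choose between them by the $(\epsilon-\eta,\delta)$ threshold mechanism applied to $\lceil(q(U_\pi)-q(U_{\pi'}))/2\rceil$.

By composition, this mechanism is $(\epsilon,\delta)$-private.

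The probability of erring with a pair other than the top two decays exponentially in the gap between the first and third scores. Three distinct $0$–$1$ vectors are never collinear, so this gap is at most $l$ with probability $O_K((l+1)^2/N^2)$. Such errors contribute $o(1/N)$.

Let $\varphi_{\pi\pi'}$ be the density at $0$ of $v(U_\pi)-v(U_{\pi'})$ under $\mu$, restricted to the event that these are the top two scores. This linear form has coefficients $0$ and $\pm1$, all of which occur. For each fixed integer $l$, the pair is therefore on top with score difference $l$ with probability $(\varphi_{\pi\pi'}+o(1))/N$. These probabilities are uniformly $O_K(1/N)$, so
$$\limsup_NNP_e\le2\gamma(\epsilon-\eta,\delta)\sum_{\{\pi,\pi'\}}\varphi_{\pi\pi'}.\tag{22}$$

To bound the sum, apply the divergence theorem on the cell of $\pi$ to the vector field with coordinates $v_i(\mathbf 1_{U_\pi}(i)-v(U_\pi))$. This field is tangent to every face of $\mathcal V$, and its divergence is $|U|-Kv(U_\pi)$. Summing over cells gives
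$$\sum_{\{\pi,\pi'\}}\int v(U_\pi\triangle U_{\pi'})\,d\varphi_{\pi\pi'}=K\,\mathbb E\max_\pi\Big(v(U_\pi)-\frac{|U|}K\Big)\le\sqrt{\tfrac12K\ln K}.$$
Here $d\varphi_{\pi\pi'}$ is the uniform measure of mass $\varphi_{\pi\pi'}$ on the common face of the two cells, and the last inequality follows from (MA).

On the whole section $v(U_\pi)=v(U_{\pi'})$, the integrand has law $\mathrm{Beta}(l-1,K-l)$, where $l=|U_\pi\triangle U_{\pi'}|$. By (MA), it is below $\frac12-K^{-1/4}$ with probability at most $e^{-\sqrt K/C}$. In our normalization the section has mass at most $K$, by Webb's bound on central sections [3], [4]. These exceptional parts are negligible even after summing over all pairs. Hence
$$\sum_{\{\pi,\pi'\}}\varphi_{\pi\pi'}\le(1+o_M(1))\sqrt{2K\ln K}.$$
Insert this in (22) and take $\eta=\epsilon/M$. ∎

*Remark:* The rule in (c) shows what neutrality alone allows. We do not claim that it satisfies other axioms, such as monotonicity. The lower bounds in (a) and (b) apply to every neutral rule, including positional rules and the Kemeny–Young method.

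## V. Conclusions

For sufficiently many ballot types, and for volumes not exponentially close to $0$ or $1$, half-spaces given by a sum of coordinates exactly minimize total variation boundary on the simplex. In that range, this determines the optimal leading-order trade-off between privacy and accuracy for yes/no decisions under uniform profiles. It also determines the trade-off for neutral rankings within a factor $2+o(1)$. We have not computed $K_0$ or $\chi$. We expect Theorem 1 to hold for all dimensions and volumes, but this remains unproved, as does the sharp constant for full rankings.
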